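# Mixing Time of Multiple Random Hamiltonian Cycles Under Peer Churn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streaming network of Kim and Srikant arranges $N$ peers on $M$ directed Hamiltonian cycles, and its delay guarantee rests on the cycles being independent and uniform. We ask how long ordinary churn takes to restore this distribution once it has been lost. We assume that the source stays and that the other peers have independent exponential lifetimes of mean one and are replaced at once. Distance is measured in total variation on unlabelled topologies. The worst-case mixing time is at most $\frac34\log N$ for $M=2$, and it is $\log N+O(1)$ for fixed $M\ge4$. Three cycles are critical: the mixing time is
$$\log N-\tfrac12\log\log N+\tfrac12\log\log\log N+O(1).$$
Inside this window, the distance tends to one exactly up to a threshold given by the Euler–Gompertz constant. When the three cycles coincide initially, we find the limit of the distance throughout the window.

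## I. Introduction

A live stream can reach a large audience if the viewers, or peers, relay it to one another. Kim and Srikant [1] organize the peers into $M$ directed Hamiltonian cycles, called layers, which are maintained by the rule of Law and Siu [2]. A departing peer is spliced out of every layer, and an arriving peer breaks into a random edge of every layer. They show that the layers are always independent and uniform. From this they deduce that any fixed fraction of the capacity below one can be streamed with delay $O(\log N)$, with high probability (w.h.p.).

Uniformity is proved in [1] by induction from a network of two peers, so it does not cover a network that has once gone wrong. For instance, a faulty tracker that gives each newcomer the same address for all layers builds $M$ copies of one cycle. Suppose that the fault is repaired and nothing else is done. How long does churn take to give back a uniform overlay?

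We study this question for a fixed population with exponential lifetimes. We use total variation distance, which bounds the additional failure probability of every guarantee proved for the uniform topology.

The main result concerns three layers. We locate the worst-case mixing time to within a bounded number of lifetimes. We also find, to within $o(1)$ lifetimes, the last moment at which the worst starting topology can still be detected with vanishing error. When the layers coincide initially, the limiting distance after that moment is $\operatorname{erf}(\sqrt y/2)$, where $y$ solves $y'=(1+y)e^y$ in a suitable time variable. We also obtain the exact worst-case limit for four or more layers, and an upper bound for two.

Section II reviews earlier work, and Section III explains the two main difficulties. Section IV states the model and the results. Section V reduces the problem to the peers that have never left, and Section VI determines when they can be detected. Section VII proves the theorems, and Section VIII concludes. Three proofs are deferred to the Appendix.

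## II. Related Work

The analyses in [1]–[3] concern overlays that are already uniformly distributed. Self-healing networks such as DEX [4] preserve expansion through additional repair operations. Cooper, Dyer and Greenhill [5] prove polynomial mixing for a different peer-to-peer protocol on regular graphs. We know of no earlier mixing result for the overlay of [1], [2].

A single layer with named peers performs the random-to-random card shuffle. In our time units, that shuffle has cutoff at $\frac34\log N-\frac14\log\log N$. The lower bound is due to Subag [6], and we use his observation that unmoved cards stay near their starting positions. The upper bound is due to Bernstein and Nestoridi [7] and uses the spectrum found by Dieker and Saliola [8].

These results average over the sequence of moved cards. Our layers share that sequence, so we need estimates conditional on it. Pinsky [9] and Morris, Ning and Peres [10] show that for the cyclic sequence, moving every card once does not mix the deck.

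We reduce three layers to the detection of a planar Brownian bridge in Poisson noise. The link between path detection and directed polymers appears in [11], and polymers in Lévy noise are constructed in [12]. Caravenna, Sun and Zygouras [13] prove a log-normal limit for the planar lattice polymer, with a threshold determined by its second moment. Here the second moment is dominated by rare clusters, and removing them produces a different variance and threshold.

We borrow the factorization over scales from this literature, in particular from [14]. Our cluster recursion turns out to be a form of the Derrida–Retaux model [15], and we use the exponential ansatz of [15], [16] to solve it.

## III. What Churn Leaves Behind

First, replacing every peer does not make a layer uniform. Let three peers follow the source, and replace them in that order. When the second newcomer arrives, the first is ahead of the remaining original peer with probability $2/3$. The second newcomer therefore precedes the first with probability $\frac23\cdot\frac13+\frac13\cdot\frac23=\frac49$. We must show that memory of this kind is negligible in a large network.

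Second, a peer that has not been replaced need not be visible. Suppose that the layers coincide initially. At time about $\log N$, the positions of such a peer in the different layers still agree to within about $\sqrt{N\log N}$. In a uniform overlay, the number of peers with this property is of order
$$N\left(\frac{\log N}{N}\right)^{(M-1)/2}.$$
For $M\ge4$ this tends to zero, so one old peer reveals the past. For $M=3$ the old peers hide among about $\log N$ others. Their displacements lie along a common Brownian path, however, and the best test exploits this at all scales.

## IV. System Model

### A. Churn Process

Let $n=N-1$. The source never leaves, and each other peer has an independent Poisson clock of rate one. When the clock of $v$ rings, $v$ is spliced out of every layer. A newcomer, which we also call $v$, then breaks into an independent uniform edge of each layer.

Read from the source, layer $m$ is an order of the $n$ peers. Let $R_m(v)\in[n]$ be the rank of $v$ in it. A ring moves $v$ to independent uniform ranks in all layers. The *topology* at time $t$ is
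$$\mathcal X_t=\{(R_1(v),\dots,R_M(v)) : v\}\subset[n]^M .$$
It records the layers and the source, but neither names nor ages. It is a symmetric Markov chain, and its stationary law is the uniform law $\mathsf U$ of [1].

Let $d(t)$ be the total variation distance between the law of $\mathcal X_t$ and $\mathsf U$, maximized over $\mathcal X_0$. Let $d_{\rm col}(t)$ be this distance for the *collapsed* start, in which all layers coincide. Both are nonincreasing in $t$.

### B. Main Results

The Euler–Gompertz constant is
$$\delta=\int_0^\infty\frac{e^{-s}}{1+s}\,ds=0.5963\ldots$$
For $0\le\tau<\delta$, define $y=y(\tau)$ by
$$\int_0^{y}\frac{e^{-s}}{1+s}\,ds=\tau .$$
Then $y'=(1+y)e^y$, $y(0)=0$, and $y\to\infty$ as $\tau\uparrow\delta$. Throughout, $M$ and $c\in\mathbb R$ are fixed and $n\to\infty$.

**Theorem 1.** *Let $M=3$, and put*
$$t=\log n-\tfrac12\log\log n+\tfrac12\log\log\log n+c,\qquad \tau=\frac{e^{-2c}}{16\sqrt3\,\pi}.$$
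*If $\tau\ge\delta$, then $d_{\rm col}(t)\to1$. If $\tau<\delta$, then*
$$d_{\rm col}(t)\to\operatorname{erf}\!\left(\tfrac12\sqrt{y(\tau)}\right),\qquad \limsup d(t)\le\sqrt{1-e^{-2y(\tau)}} .$$

The worst-case distance thus has a cutoff with a bounded window. It tends to one if and only if $c\le-\frac12\log(16\sqrt3\,\pi\delta)\approx-1.975$.

**Theorem 2.** *If $M\ge4$, then $d(\log n+c)\to1-\exp(-e^{-c})$. If $M=2$, then $d(\frac34\log n)\to0$.*

## V. Reduction to the Survivors

A *survivor* is a peer whose clock does not ring in $[0,t]$. The expected number of survivors is $k=ne^{-t}$. In this section we assume $t\sim\log n$ and $k=o(\sqrt t)$, except in Lemmas 2 and 3. We proceed in three steps.

**Step (i):** The order of the peers between consecutive survivors is nearly uniform.

**Step (ii):** Only the ranks of the survivors matter, and these are nearly Gaussian.

**Step (iii):** For the collapsed start, the other peers act as Poisson noise.

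### A. Ranks of the Survivors

Assign the initial names uniformly at random. Each initial order is then marginally uniform and independent of the clocks. Call the record $w$ of rings in $[0,t]$ the *schedule*. Given the schedule and the initial orders, the layers are independent.

Condition on the set $S$ of survivors. W.h.p. $j=|S|\le\sqrt t$, and our estimates are uniform over such $S$.

In one layer, let $r_1<\dots<r_j$ be the ranks of the survivors, with $r_0=0$ and $r_{j+1}=n+1$. Call $r$ *spaced* if all differences $r_{a+1}-r_a$ are at least $n/t^2$. Initially $r$ is spaced w.h.p.

The *type* $\omega_v\in\{0,\dots,j\}$ of a non-survivor $v$ is the number of survivors ahead of it. At a ring, $v$ takes type $a$ with probability
$$\big(1+|\{u\ne v:\omega_u=a\}|\big)/n. \tag{1}$$
This update is reversible for the law $\mu$ of the types in a uniform order.

Given $S$, the schedule is invariant in law under time reversal. It can be generated as follows. Every non-survivor has *ordinary* rings at rate one. One that has not rung by time $s$ also has an *extra* ring at rate $1/(e^{t-s}-1)$. The expected number of extra rings is $(n-j)te^{-t}/(1-e^{-t})\le2kt$.

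**Lemma 1.** *From any initial order, w.h.p. every survivor stays within $t\sqrt n$ of its initial rank during $[0,t]$.*

*Proof.* By (1), ordinary rings give the number $N_a$ of peers of type $a$ the drift $(n-j-(j+1)N_a)/n$. Each rank therefore has drift at most $j+1$ in absolute value. A ring changes a rank by at most one, so the martingale part has variance at most $nt$. Doob's inequality and a union bound give failure probability $O(j/t)$. The extra rings are negligible by Markov's inequality. ∎

### B. Order Between the Survivors

Let $X_w$ be the transition matrix on orders given $w$. Let $\mathsf G$ be the kernel that uniformly permutes the peers of each type. It is the orthogonal projection onto functions of the types and of the order of $S$. It commutes with $X_w$, because each update is symmetric and preserves these functions. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm.

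Run $w$ and then its reversal $\bar w$. At each ring, place the newcomer directly behind a parent chosen uniformly from the other $n$ members, including the source. Tracing parents back maps each final name $v$ to an initial name $F(v)$. For $\rho\in\mathfrak S_\ell$, let
$$T_\ell(\rho)=\sum_\xi P\big[F(\xi_a)=\xi_{\rho(a)}\text{ for all }a \,\big|\, w\big],$$
where $\xi$ ranges over $\ell$-tuples of distinct non-survivors. Put
$$\alpha_\ell=T_\ell(\mathrm{id}),\qquad \beta_\ell=\tfrac12\big(T_\ell(\mathrm{id})-T_\ell((1\,2))\big),\qquad\beta_0=\beta_1=0 .$$

**Lemma 2.** *For every schedule with $j$ survivors, $0\le\beta_\ell\le\alpha_\ell$, and, with $\binom{-1}0=1$,*
$$\|X_w\|^2\le j!\sum_\ell\left[\binom{\ell+j-1}{\ell}\alpha_\ell+\binom{\ell+j}{j}\beta_\ell\right], \tag{2}$$
$$\|X_w-X_w\mathsf G\|^2\le(j+1)\sum_\ell(\ell+j)^j\beta_\ell . \tag{3}$$

**Lemma 3.** *Let $\frac12\log n\le t\le2\log n$, with $n$ large. Switch off any $j$ clocks and leave the others unconditioned. For an absolute constant $C$,*
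$$E\alpha_\ell\le e^{-t\ell^2/(2n)},\qquad E\beta_\ell\le C2^jt^2e^{-3t/4}e^{-t\ell^2/(2n)} .$$

These lemmas are proved in Appendices A and B. They give Step (i).

**Proposition 1.** *For $0\le j\le\sqrt t$,*
$$E\Big[\frac1{n!}\sum_{\pi,\pi'}\big|X_w(\pi,\pi')-X_w\mathsf G(\pi,\pi')\big|\ \Big|\ S\Big]\to0 .$$

*Proof.* Since $\beta_\ell\ge0$, conditioning all clocks outside $S$ to ring multiplies its expectation by at most $(1-e^{-t})^{-n}\le e^{2k}$. Both $e^{2k}$ and $t^{O(j)}$ are $n^{o(1)}$. By (3) and Lemma 3,
$$E\big[\|X_w-X_w\mathsf G\|^2\mid S\big]\le n^{-3/4+o(1)}\sum_\ell(\ell+j)^je^{-\ell^2/n}\le n^{j/2-1/4+o(1)} .$$
By Lemma 1, we may discard the pairs $(\pi,\pi')$ in which a survivor moves more than $t\sqrt n$. At most $(n!)^2n^{-j/2+o(1)}$ pairs remain. By Cauchy–Schwarz, they contribute at most $n^{-1/8+o(1)}$. ∎

### C. Gaussian Displacements

Let $Y_w$ be the transition matrix of the types given $w$.

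**Lemma 4.** *Let $\omega,\omega'$ have rank vectors $r,r'$, where $r$ is spaced and $\|r-r'\|_\infty\le n^{0.45}$. Uniformly over such pairs,*
$$E\big[\|Y_w(\omega,\cdot)-Y_w(\omega',\cdot)\|_{\rm TV}\mid S\big]\to0 .$$

The proof is in Appendix C.

Now let $M=3$ and $\sigma=\sqrt{2nt}$. Let $B_1,B_2,B_3$ be independent standard Brownian bridges. Keep each triple of $\mathcal X_0$ independently with probability $e^{-t}$. In each kept triple, replace the $m$-th coordinate $r$ by the integer nearest to $r+\sigma B_m(r/(n+1))$. Call the resulting set $\Gamma$. W.h.p. it is contained in some topology; otherwise take $\Gamma=\emptyset$.

**Proposition 2.** *Uniformly in $\mathcal X_0$, the law of $\mathcal X_t$ is within $o(1)$ in total variation of $E\,\mathsf U(\,\cdot\mid\Gamma\subset\mathcal X)$.*

*Proof.* Define a kernel $\mathsf R_D$ on types as follows. Add independent uniform integers from $[-D,D]$ to $r_1,\dots,r_j$, and reject the change if the result is not a rank vector. Then choose the types uniformly given the ranks. This kernel is $\mu$-reversible. Take $D=\lfloor n^{0.45}\rfloor$.

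The norm $\sum\mu(\omega)|A(\omega,\omega')|$ of a matrix $A$ is invariant under $\mu$-adjoints. It does not increase under right multiplication by a Markov kernel. By Lemma 4, both $Y_w-\mathsf R_0Y_w$ and $Y_{\bar w}-\mathsf R_DY_{\bar w}$ have expected norm $o(1)$. The adjoint of the latter is $Y_w-Y_w\mathsf R_D$. Hence $Y_w-\mathsf R_0Y_w\mathsf R_D$ has expected norm $o(1)$.

By this and Proposition 1, we may update the types in each layer by $\mathsf R_0Y_w\mathsf R_D$ and then order each type uniformly. The topology is now uniform given the final triples of the survivors. It remains to find the law of these triples.

Let $\theta^m_a=(r^m_{a+1}-r^m_a)/(n+1)$ be the initial gaps in layer $m$. For a joint type $\mathbf a=(a_1,a_2,a_3)$, put $\theta_{\mathbf a}=\prod_m\theta^m_{a_m}$. There are only polylogarithmically many joint types.

After $\mathsf R_0$, the three arrangements are independent. By Chebyshev's inequality, w.h.p. all joint counts satisfy $N_{\mathbf a}=n\theta_{\mathbf a}+O(n^{0.6})$. By (1) and Lemma 1, the ordinary drift of $N_{\mathbf a}$ is $n\theta_{\mathbf a}-N_{\mathbf a}+O(n^{0.6})$. Doob's inequality shows that the estimate persists on $[0,t]$ w.h.p.

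Ordinary rings therefore turn type $\mathbf a$ into $\mathbf a'$ at rate $n\theta_{\mathbf a}\theta_{\mathbf a'}+O(n^{0.6})$. Represent these transitions by time changes of independent unit Poisson processes, as in [17]. Replacing each integrated rate by $nt\theta_{\mathbf a}\theta_{\mathbf a'}$ changes the compensated counts by $O(n^{0.35})$ w.h.p. A centered Poisson variable can be coupled to a Gaussian of the same variance with mean error $O(1)$. So w.h.p., up to $O(n^{0.4})$, each rank $r_i^m$ moves by
$$\sum_{\mathbf a,\mathbf a'}\big(1_{\{a'_m<i\}}-1_{\{a_m<i\}}\big)\sqrt{nt\,\theta_{\mathbf a}\theta_{\mathbf a'}}\;g_{\mathbf a\mathbf a'},$$
where the $g_{\mathbf a\mathbf a'}$ are independent standard Gaussians. These sums have the same covariances as the variables $\sigma B_m(r_i^m/(n+1))$.

The independent noise added by $\mathsf R_D$ absorbs the error $O(n^{0.4})$ at a total variation cost of $O(jn^{-0.05})$. That noise can then be removed at cost $o(1)$, because the Gaussian covariance matrix of a spaced rank vector has least eigenvalue at least $n^{1-o(1)}$. ∎

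### D. Poisson Noise

Let $\eta$ be a Poisson process of intensity $\lambda=2\sqrt3\,t$ on $\mathbb R\times\mathbb R^2$. Let $\Pi$ be a Poisson process of intensity $k$ on $(0,1)$, and let $B$ be a standard planar Brownian bridge. Take the three to be independent, and put
$$\Xi=\{(x,B(x)):x\in\Pi\}.$$

**Proposition 3.** *For $M=3$, $d_{\rm col}(t)=d_{\rm TV}(\eta\cup\Xi,\eta)+o(1)$.*

*Proof.* Describe a triple by $(x,z)$, where $nx$ is the mean of its coordinates and $\sigma z$ is its component orthogonal to the diagonal. A unit volume then corresponds to $\sqrt3\,n\sigma^2=\lambda n^2$ lattice cells. Replace each triple by a uniform point of its cell. This preserves total variation distances, since rounding undoes it.

We first treat $\Gamma$. At cost $o(1)$, the kept ranks are $\lceil nx_i\rceil$ with $x_i\in\Pi$. The three bridges split into their mean $\bar B$ and an independent planar bridge $B$. W.h.p. $|\Pi|\le\sqrt t$, all gaps of $\Pi$ exceed $t^{-2}$, and the bridges are bounded by $t$. On this set, the joint density of $(x_i,B(x_i),\bar B(x_i))_i$ changes by a factor $1+o(1)$ when each argument moves by at most $n^{-1/3}$. We may therefore ignore the roundings and undo the volume-preserving shear $x_i\mapsto x_i+\sigma\bar B(x_i)/n$, at cost $o(1)$. This turns $\Gamma$ into $\Xi$.

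Let $\mathcal T$ be the set of $O(n^2t^2)$ cells of $[n]^3$ within distance $2t\sqrt n$ of the diagonal. W.h.p. $\Gamma\subset\mathcal T$. The density of $\mathsf U(\cdot\mid\Gamma\subset\mathcal X)$ then depends only on $\mathcal X\cap\mathcal T$, so it suffices to observe $\mathcal T$.

We use the Chen–Stein bound for processes [18, Ch. 10]. A family of indicators with means $p_i$ is within $O(\sum_ip_i(p_i+e_i))$ in total variation of independent Poisson variables with these means. Here $e_i$ is the expected number of other indicators that change under a coupling to the family conditioned on the $i$-th being one.

Given $\Gamma$, the remaining triples form a uniform topology on $n-j$ coordinates. We can condition it to contain a given cell by one transposition in each of layers 2 and 3. Apart from an event of probability $O(1/n)$, this removes or creates five other triples. Each of them has two nearly independent uniform coordinates, so $e_i=O(t/\sqrt n)$. The total error is $O(t^3/\sqrt n)$.

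Changing the means to $n^{-2}$ on all of $\mathcal T$ costs $O(jt^2/n)$. The same argument with $\Gamma=\emptyset$ applies to $\mathsf U$. Adding independent Poisson points outside $\mathcal T$ to both processes completes the proof. ∎

## VI. Detecting the Survivors

Take $t$ as in Theorem 1, with $\tau<\delta$. Put $L=\log k$ and $y=y(\tau)$. Then $k\to\infty$, $k=o(\sqrt t)$, and
$$\frac{k^2L}{4\pi\lambda}\to\tau. \tag{4}$$

We again take three steps. We remove the clusters that $\Pi$ is unlikely to contain, compute the second moment of the remaining likelihood ratio, and show that this ratio is asymptotically log-normal.

### A. Removing Rare Clusters

A set $x$ of $\ell$ points cuts $(0,1)$ into gaps $s_0,\dots,s_\ell$. Put $\det(x)=\prod s_i$. This is the determinant of the covariance matrix of a one-dimensional bridge at the times $x$. Call $x$ *$\kappa$-good* if
$$\kappa^{|x'|}\det(x')\ge1\quad\text{for all }x'\subset x .$$
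All gaps of such a set are at least $\kappa^{-2}$. Let $\kappa_0=kL^2$ and
$$\psi(x)=P[x\cup\Pi\text{ is }\kappa_0\text{-good}].$$

**Lemma 5.** *If $x$ is $\kappa_0$-good, then $\psi(x)\ge1-O((|x|+1)^2/L)$. Otherwise $\psi(x)=0$.*

*Proof.* Consider an interval of length $s\le1$. If $p\ge1$ points of $\Pi$ cut it into gaps $s_0,\dots,s_p$, give them the weight $\kappa_0^p\prod s_i/s$. Put $\epsilon=1/L$. By Dirichlet's integral, the expected sum of the $(\epsilon-1)$-th powers of all weights is
$$\sum_{p\ge1}\big(k\kappa_0^{\epsilon-1}s^{\epsilon}\big)^p\frac{\Gamma(\epsilon)^{p+1}}{\Gamma((p+1)\epsilon)}\le\sum_{p\ge1}2(p+1)\big(\kappa_0^\epsilon/L\big)^p=O(1/L),$$
where $\Gamma(\cdot)$ is the gamma function. Thus all weights are at least one with probability $1-O(1/L)$.

Apply this to every interval with endpoints in $x\cup\{0,1\}$. Adding points of $\Pi$ to a set $x'\subset x$ multiplies $\kappa_0^{|x'|}\det(x')$ by a product of such weights. This proves the first claim. The second holds because subsets of good sets are good. ∎

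For a finite set $A=\{(x_i,z_i)\}\subset(0,1)\times\mathbb R^2$, let $p(A)$ be the density of $(B(x_i))_i$ at $(z_i)_i$. Put
$$h(A)=(k/\lambda)^{|A|}p(A).$$
We apply $\psi$ and goodness to $A$ through its set $x$ of times. The Gaussian formulas give
$$p(A)\le\frac{(2\pi)^{-|A|}}{\det(x)},\qquad p(A)^2=\frac{(4\pi)^{-|A|}}{\det(x)}\,\tilde p(A), \tag{5}$$
where $\tilde p$ is the corresponding density for $B/\sqrt2$.

Write $\int dA$ for the sum over $\ell\ge0$ of the integrals over $x_1<\dots<x_\ell$ against $\prod_i\lambda\,dx_i\,dz_i$. The multiple integral $\mathcal I$ against the compensated process $\eta$ is an isometry from $L^2(dA)$ into $L^2(P)$ [19].

We will see that $h\psi\in L^2(dA)$. Then
$$Z=\mathcal I(h\psi)$$
is the density of $P[\eta\cup\Xi\in\cdot\,;\ \Pi\text{ is }\kappa_0\text{-good}]$ relative to the law of $\eta$. To check this, test against $e^{-\lambda\int u}\prod_{a\in\eta}(1+u(a))$, with $u$ bounded and compactly supported. By the Mecke formula and the isometry, both sides give $\int h(A)\psi(A)\prod_{a\in A}u(a)\,dA$. These functionals determine the measure. Since $\psi(\emptyset)\to1$, Proposition 3 gives
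$$d_{\rm col}(t)=\tfrac12E|Z-1|+o(1). \tag{6}$$

### B. Volume of the Remaining Clusters

On a logarithmic scale, a sum of gaps becomes a maximum. This leads to the following definitions. For a real sequence $b=(b_1,\dots,b_\ell)$ and a nonempty set $Q=\{i_0<\dots<i_p\}\subset\{0,\dots,\ell\}$, let
$$\operatorname{cost}(Q)=\sum_{q=1}^p\max(b_{i_{q-1}+1},\dots,b_{i_q}),\qquad \operatorname{ex}(b)=-\min_Q\operatorname{cost}(Q)\ge0 .$$
Call $b$ *anchored* if $\operatorname{cost}(Q)\ge0$ whenever $0\in Q$. Within $(-\infty,1)^\ell$, let $a_\ell$ be the volume of the anchored sequences, and let $q_\ell$ be the volume of the sequences with $\operatorname{ex}(b)\le1$.

**Lemma 6.** *For $0\le u<\delta$, $\ \sum_\ell a_\ell u^\ell=e^{y(u)}$ and $\sum_\ell q_\ell u^\ell=y'(u)$.*

*Proof.* For $0\le u\le r$, let $V(u,r)$ be the volume of the sequences with entries below $u$ and $\operatorname{ex}\le r$, summed formally over all lengths. If all entries are negative, then $\operatorname{ex}(b)=\sum|b_i|$. Such sequences contribute $e^r$.

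Any other sequence splits at its largest entry $v$ as $(b',v,b'')$, and
$$\operatorname{ex}(b)=\max\{\operatorname{ex}(b'),\ \operatorname{ex}(b''),\ \operatorname{ex}(b')+\operatorname{ex}(b'')-v\}.$$
Separating the cases $\operatorname{ex}(b')\le v$ and $\operatorname{ex}(b')=r'>v$ gives
$$V(u,r)=e^r+\int_0^u\Big[V(v,v)V(v,r)+\int_v^rV(v,r+v-r')\,\partial_{r'}V(v,r')\,dr'\Big]dv. \tag{7}$$
By induction, the sequences of length $\ell$ contribute a homogeneous polynomial of degree $\ell$, and (7) determines it.

A function $q(u)e^{a(u)(r-u)}$ solves (7) if
$$a'=qa,\qquad q'=q^2+qa,\qquad a(0)=q(0)=1 .$$
These equations hold for $a=e^y$ and $q=y'=(1+y)e^y$. By scaling, $\sum q_\ell u^\ell=V(u,u)=y'(u)$ as power series.

A nonempty anchored sequence has $b_1\ge0$. Moreover, $(b',v,b'')$ is anchored exactly when $b'$ is anchored and $\operatorname{ex}(b'')\le v$. Hence $\sum a_\ell u^\ell$ has logarithmic derivative $y'$, and so it equals $e^y$.

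Both series have nonnegative coefficients, and $y$ is analytic along $[0,\delta)$. By Pringsheim's theorem they converge there. ∎

By (5), the integral of $h^2$ over the $\kappa$-good sets of size $\ell$ is
$$\Sigma_\ell(\kappa)=\Big(\frac{k^2}{4\pi\lambda}\Big)^\ell\int_{\kappa\text{-good},\ |x|=\ell}\frac{dx}{\det(x)} .$$

**Proposition 4.** *Let $\log\kappa\sim L$. For large $n$, the numbers $\Sigma_\ell(\kappa)$ are bounded by a summable sequence independent of $n$, and $\sum_\ell\Sigma_\ell(\kappa)\to e^{2y}$.*

*Proof.* Single out the largest gap $s_*$, and write each other gap as $k^{b_i-1}$. In these *logarithmic coordinates*,
$$dx/\det(x)=L^\ell\,db/s_*,\qquad 1/s_*\le\ell+1,$$
and good sets have $b\in(-2,1)^\ell$.

Fix $b$, so that $s_*\to1$. The gaps on the two sides of $s_*$, read from $0$ and from $1$ respectively, form two sequences. For $x'\subset x$, the quantity $\log_k(\kappa^{|x'|}\det(x'))$ tends to the sum of the costs of the two parts of $x'$, each with its endpoint adjoined. So for almost every $b$, the set $x$ is eventually good if both sequences are anchored, and eventually not good otherwise. By (4) and bounded convergence,
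$$\Sigma_\ell(\kappa)\to\tau^\ell\sum_{i=0}^\ell a_ia_{\ell-i}.$$
These limits sum to $e^{2y}$ by Lemma 6.

For the uniform bound, consider a run of $\ell_0$ consecutive gaps of a good set. Any $p+1$ of its endpoints have internal gaps whose product is at least $\kappa^{-p-1}$. The integral of $\prod_i\frac{k^2}{4\pi\lambda}\frac{ds_i}{s_i}$ over the runs in $(0,1)^{\ell_0}$ with this property tends to $q_{\ell_0}\tau^{\ell_0}$. By Lemma 6, we can fix $\ell_0$ so that this limit is below $1/2$.

Now remove the largest gap, and cut the others into runs of length $\ell_0$ and at most two shorter runs. This gives $\Sigma_\ell(\kappa)\le C(\ell+1)^22^{-\ell/\ell_0}$ for all $\ell$. ∎

### C. Limit of the Likelihood Ratio

We need a Rosenthal-type inequality (cf. [20]). If $f$ is supported on sets of size at most $J$, then
$$E\,\mathcal I(f)^4\le C_J\int\Big(\int f(A\cup A')^2\,dA'\Big)^2dA. \tag{8}$$

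To prove it, first consider a multilinear polynomial $\sum_Qf_Q\prod_{i\in Q}\chi_i$ of degree at most $J$ in independent centered variables. By symmetrization, multiplying each variable in turn by twice a random sign does not decrease the fourth moment. Bonami's inequality for the signs then bounds that moment by $C_JE(\sum_Qf_Q^2\prod_{i\in Q}\chi_i^2)^2$. Expand the square and group the terms by $Q\cap Q'$. Taking the $\chi_i$ to be compensated counts of small cells gives (8) for cell averages of $f$. Jensen's inequality and Fatou's lemma give the general case.

**Proposition 5.** *$Z$ converges in law to $\exp(\sqrt{2y}\,g-y)$, where $g$ is a standard Gaussian.*

*Proof.* Fix integers $J$ and $K$. Define $2K$ *shells*: the intervals
$$\big(Lk^{(i-1)/K-1},\ L^{-1}k^{i/K-1}\big),\qquad1\le i\le K,$$
and their images under $x\mapsto1-x$. Let $f_i$ be the restriction of $h$ to nonempty $k$-good sets of at most $J$ points with all times in shell $i$. The variables $W_i=\mathcal I(f_i)$ are independent and centered.

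*Factorization.* The kernel of $\prod_i(1+W_i)$ at $A$ is the product of $f_i(A_i)$ over the nonempty parts $A_i$ of $A$ in the shells. It vanishes if $A$ has a point outside the shells.

If $x<x'$ lie in different shells, the bridge has correlation
$$\sqrt{\frac{x(1-x')}{x'(1-x)}}=O(1/L)$$
between these times. By the Markov property, the same bound holds for arbitrary linear functionals of the two shells. After standardizing the Gaussian vector in each shell, the joint covariance matrix is therefore the identity plus $o(1)$. For sets of fixed size inside the shells, it follows that
$$\int\Big(p(A)-\prod_ip(A_i)\Big)^2dz=o(1)\int p(A)^2dz,$$
and that $\det$ factorizes over the shells up to a factor $1+o(1)$.

Pass to logarithmic coordinates. For almost every $b$, eventually $A$ is $\kappa_0$-good if and only if it lies in the shells and each $A_i$ is $k$-good. Both kernels are supported on a bounded range of $b$. Bounded convergence, Lemma 5 and Proposition 4 give
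$$\limsup_nE\Big(Z-\prod_i(1+W_i)\Big)^2\le\sum_{\ell>J}\lim_n\Sigma_\ell(\kappa_0). \tag{9}$$
The right side does not depend on $K$ and tends to zero as $J\to\infty$.

*Small factors.* On the support of $f_i$, one logarithmic coordinate is confined to an interval of length $1/K$. Thus $EW_i^2\le C_J/K$, and the term $A=\emptyset$ of (8) is $O_J(K^{-2})$.

Let $A\ne\emptyset$. By (5), integrating $p(A\cup A')^2$ over the spatial coordinates of $A'$ gives
$$p(A)^2\,(4\pi)^{-|A'|}\det(x)/\det(x\cup x').$$
Inserting a point that cuts a gap into pieces $s'$ and $s''$ multiplies $1/\det$ by $1/s'+1/s''$. All gaps are at least $k^{-2}$, so this factor has integral $O_J(L)$. By (4), the inner integral in (8) is at most $C_Jh(A)^2$.

That inner integral vanishes unless $A$ is $k$-good, and then (5) gives $h(A)\le(k^2/(2\pi\lambda))^{|A|}=O(1/L)$. Its integral over $A$ is at most $2^JEW_i^2$. The terms $A\ne\emptyset$ of (8) are therefore $o(1)$, and
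$$\limsup_n\sum_iEW_i^4\le C_J/K. \tag{10}$$

*Conclusion.* By (9) and (10), we can let $J$ and $K$ grow with $n$ so that $Z-\prod_i(1+W_i)\to0$ in $L^2$ and $\sum_iEW_i^4\to0$. By Lemma 5 and Proposition 4, $EZ^2\to e^{2y}$. Hence $\prod_i(1+EW_i^2)\to e^{2y}$, and so $\sum_iEW_i^2\to2y$.

By Lyapunov's theorem, $\sum_iW_i$ converges in law to $\sqrt{2y}\,g$. Also $\sum_iW_i^2\to2y$ and $\max_i|W_i|\to0$ in probability. Expanding $\sum_i\log(1+W_i)$ to second order finishes the proof. ∎

## VII. Mixing Times

### A. Proof of Theorem 1

Let $\tau<\delta$. Since $Z$ is bounded in $L^2$, (6) and Proposition 5 give
$$d_{\rm col}(t)\to\tfrac12E\big|e^{\sqrt{2y}\,g-y}-1\big|=\operatorname{erf}(\sqrt y/2).$$
This tends to one as $\tau\uparrow\delta$. Monotonicity in $t$ settles the case $\tau\ge\delta$.

It remains to treat an arbitrary start when $\tau<\delta$. In the model of Proposition 2, let $\mathcal E$ be the event that at most $\sqrt t$ triples are kept and that, in each layer:

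- their initial ranks are spaced;
- these ranks, divided by $n+1$, form a $2\kappa_0$-good set;
- none moves by more than $t\sqrt n$.

In each layer the kept ranks are w.h.p. a rounding of $n\Pi$. By Lemma 5, $P[\mathcal E]\to1$.

Let $f$ be the density relative to $\mathsf U$ of the model restricted to $\mathcal E$. A uniform topology contains $\ell$ given compatible triples with probability $((n-\ell)!/n!)^2$. With primes denoting an independent copy,
$$E_{\mathsf U}f^2\le(1+o(1))\,E\big[n^{2|\Gamma\cap\Gamma'|};\mathcal E\cap\mathcal E'\big]\le(1+o(1))\sum_{A\subset[n]^3}n^{2|A|}P[A\subset\Gamma;\mathcal E]^2. \tag{11}$$

For $\ell$-tuples $r,r'$ of distinct ranks, move $r$ and $r'$ with two independent bridges. Let $H(r,r')$ be the probability that they reach the same tuple and that both satisfy the three listed conditions. These conditions pass to subsets. The terms of (11) with $|A|=\ell$ therefore sum to at most
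$$\frac{k^{2\ell}}{\ell!}\sum_{v,v'}\prod_{m=1}^3H(R_m(v),R_m(v'))\le\frac{k^{2\ell}}{\ell!}\sum_{r,r'}H(r,r')^3. \tag{12}$$
Here $v,v'$ range over $\ell$-tuples of distinct initial peers. The inequality is Hölder's, since each $R_m$ is a bijection.

Where $H\ne0$, both tuples are spaced and they differ by at most $2t\sqrt n$ in each coordinate. Their covariance matrices agree up to relative error $n^{-1/2+o(1)}$. Uniformly in $\ell\le\sqrt t$, $H(r,r')$ is thus at most $1+o(1)$ times the density at $r-r'$ of $\sqrt2\,\sigma(B_1(x_i))_i$, where $x=r/(n+1)$. Integrating the cube of this density gives
$$\sum_{r'}H(r,r')^3\le\frac{1+o(1)}{(4\pi\sqrt3\,\sigma^2)^\ell\det(x)}=\frac{1+o(1)}{(4\pi\lambda n)^\ell\det(x)} .$$
Comparing the sum over $r$ with an integral bounds (12) by $(1+o(1))\Sigma_\ell(4\kappa_0)$. By Proposition 4, $\limsup E_{\mathsf U}f^2\le e^{2y}$.

Normalize $f$ to have mean one, which changes it by a factor $1+o(1)$. Hölder's inequality gives $(E\sqrt f)^2\ge1/Ef^2$, and Cauchy–Schwarz gives $\frac12E|f-1|\le(1-(E\sqrt f)^2)^{1/2}$. The bound on $d(t)$ follows. ∎

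### B. Proof of Theorem 2

Let $M\ge4$ and $t=\log n+c$. There is no survivor with probability $\exp(-e^{-c})+o(1)$. On this event, Proposition 1 with $j=0$ shows that the layers are within $o(1)$ of independent uniform orders. This gives the upper bound.

For the collapsed start, Lemma 1 shows that w.h.p. all ranks of a survivor lie within $2t\sqrt n$ of one another. Under $\mathsf U$, the expected number of such peers is $O(n(t/\sqrt n)^{M-1})=o(1)$. This gives the lower bound.

Let $M=2$ and $t=\frac34\log n$. Since the chain is symmetric, the density of $\mathcal X_t$ has second moment $n!\,P[\mathcal X_{2t}=\mathcal X_0]$. Let $\pi_1,\pi_2$ be the initial orders, and let $w$ be a schedule of length $2t$. Summing over renamings $\rho$, the second moment equals
$$n!\,E\sum_\rho X_w(\pi_1,\pi_1\rho)X_w(\pi_2,\pi_2\rho)\le E\|X_w\|^2 .$$
The inequality uses Cauchy–Schwarz and the invariance of the schedule under renaming.

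Now use (2) and Lemma 3, noting that $j!\binom nje^{-2tj}\le n^{-j/2}$. Sum first over $j$, using $\sum_j\binom{\ell+j}ju^j=(1-u)^{-\ell-1}$. For large $n$ this gives
$$E\|X_w\|^2\le1+\frac2{\sqrt n}\sum_{\ell\ge0}\exp\Big(\frac{3(\ell+1)}{\sqrt n}-\frac{t\ell^2}{n}\Big)=1+o(1).$$
Hence $d(t)\to0$. ∎

## VIII. Conclusions

Under memoryless churn with a fixed population, the pairing rule of [1], [2] restores its uniform distribution from any state in $O(\log N)$ lifetimes. With four or more layers, the worst start is forgotten only when the last original peer leaves. With three, it is forgotten while about $\sqrt{\log N/\log\log N}$ original peers remain.

We have not proved a matching lower bound for two layers. For three layers, we have not shown that the collapsed start gives the exact worst-case limit after the threshold. The iterated logarithms make Theorem 1 a poor numerical guide at practical sizes, and a single quantity such as the streaming delay may recover well before the whole distribution does.

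## Appendix: Proofs

### A. Proof of Lemma 2

*Positivity.* Define a matrix $K_v$ on $\ell$-tuples of distinct non-survivors. It fixes the tuples that avoid $v$. In any other tuple, it replaces $v$ by each non-survivor outside the tuple, with weight $1/n$. Let $K_w$ be the product of these matrices along $w$.

Ancestral lines that merge, or that reach a survivor or the source, cannot end at distinct non-survivors. Therefore
$$T_\ell(\rho)=\sum_\xi(K_wK_{\bar w})(\xi,\xi\rho).$$

We construct an inner product in which every $K_v$ is self-adjoint. Color the non-survivors by a Pólya urn with colors $0,\dots,\ell$, each of initial weight $(j+1)/(\ell+1)$. Given the others, $v$ copies the color of each of them with probability $1/n$, and otherwise takes a uniform color.

Conditional expectation over the color of $v$ is an orthogonal projection. It preserves the span $\mathcal H$ of the functions of fewer than $\ell$ coordinates. The monomials $\prod_{a=1}^\ell1\{\xi_a\text{ has color }a\}$ are linearly independent modulo $\mathcal H$, and modulo $\mathcal H$ they transform by $K_v$. Their projections onto $\mathcal H^\perp$ supply the inner product.

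The group $\mathfrak S_\ell$ acts unitarily by permuting colors, and this action commutes with every $K_v$. Thus $T_\ell(\rho)=\operatorname{tr}(\rho K_wK_w^*)$ is a class function.

Let $\phi_i$ be the trace of $K_wK_w^*$ against the antisymmetrizer of the first $i$ labels. These projections decrease with $i$, so
$$\alpha_\ell=\phi_0=\phi_1\ge\phi_2=\beta_\ell\ge\phi_3\ge\dots\ge0 .$$

*Counting fixed points.* The number $\|X_w\|^2=\operatorname{tr}X_{w\bar w}$ is the expected number of orders fixed by the random map that the parents define. This map sorts the peers by the order of their ancestors. It breaks ties in a way that does not depend on the input.

A fixed order makes $F$ weakly increasing, so all cycles of $F$ must be fixed points. Conversely, suppose that they are, and that $p$ of them are non-survivors. The map preserves the relative order of the fixed points, and a high iterate of it depends only on that order. There are thus exactly $(p+j)!$ fixed orders.

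Write $\operatorname{cyc}$ for the number of cycles. In all cases, the number of fixed orders is
$$\sum_{Q,Q'}(|Q|+j)!\,(-1)^{\operatorname{cyc}(F|_{Q'})}.$$
Here $Q,Q'$ are disjoint sets of non-survivors, $F$ fixes $Q$ pointwise, and $F$ permutes $Q'$. Indeed, the sum over $Q'$ vanishes if any cycle of non-survivors remains outside $Q$. Taking expectations with $|Q'|=i$ and $|Q|=\ell-i$ gives
$$\|X_w\|^2=j!\sum_\ell\sum_{i=0}^\ell(-1)^i\binom{\ell-i+j}j\phi_i .$$
The inner sum alternates and its terms decrease. Keeping only $i\le2$ gives (2).

Similarly, a fixed assignment of types is constant on each component of $F$. Its value is forced on the components of the source and of the survivors. Each other component has $j+1$ choices, so
$$\|X_w\mathsf G\|^2=j!\sum_\ell\frac1{\ell!}\sum_{\rho\in\mathfrak S_\ell}j^{\operatorname{cyc}(\rho)}T_\ell(\rho)\ge j!\sum_\ell\binom{\ell+j-1}\ell\operatorname{tr}(\mathsf SK_wK_w^*),$$
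where $\mathsf S$ is the symmetrizer. The inequality holds because $j^{\operatorname{cyc}}$ is the character of $(\mathbb C^j)^{\otimes\ell}$, in which the trivial representation has multiplicity $\binom{\ell+j-1}\ell$.

For $\ell\ge2$, the average of all transpositions acts on each nontrivial irreducible representation by a scalar at most $1-2/(\ell-1)$ [21]. Hence
$$\alpha_\ell-\operatorname{tr}(\mathsf SK_wK_w^*)\le(\ell-1)\beta_\ell .$$
For $\ell\le1$ the left side is zero. Subtract the bound on $\|X_w\mathsf G\|^2$ from (2). Since $\ell\binom{\ell+j-1}\ell\le j\binom{\ell+j}j$ and $j!\binom{\ell+j}j\le(\ell+j)^j$, we obtain (3). ∎

### B. Proof of Lemma 3

Call the $n-j$ peers with running clocks *sites*, and define $K_v$ on tuples of distinct sites. We may assume $\ell\le n-j$. Put $\gamma=(\ell+j)/n$.

The trace $T_\ell$ pairs a trajectory $\xi$ of the matrices $K_v$ with a trajectory $\zeta$ of their transposes. Averaging over the clocks gives the generator $\sum_v(K_v\otimes K_v^{\mathsf T}-I)$. Its diagonal shift describes the following killed process.

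- Each site outside $\zeta$ rings at rate one without moving $\zeta$.
- For each $b$, each site outside $\zeta$ also rings at rate $1/n$ and attracts $\zeta_b$.
- At either kind of ring, a $\xi$-particle on the site jumps to each site outside $\xi$ with probability $1/n$. With the remaining probability the process is killed.

The total ring rate is $(n-j-\ell)(1+\ell/n)=n-j-\ell\gamma$, so the shift contributes a factor $e^{-t\ell\gamma}$.

Start from $\xi(0)=\zeta(0)$. The definition of $T_\ell$ requires that every initial site rings. When $\xi(t)$ and $\zeta(t)$ agree as sets, this is equivalent to every $\zeta$-particle having moved. Indeed, a site cannot ring until its $\zeta$-particle leaves. A site that never rings keeps its $\xi$-particle and receives no $\zeta$-particle. Thus
$$ET_\ell(\rho)=\frac{(n-j)!}{(n-j-\ell)!}\,e^{-t\ell\gamma}\,P\big[\text{alive},\ \text{all }\zeta_b\text{ have moved},\ \xi(t)=\zeta(t)\rho\big]. \tag{13}$$

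Call $\xi_a$ *covered* if it shares its site with a $\zeta$-particle. Call it *home* if $\xi_a=\zeta_a$ and $\zeta_a$ has moved. A covered particle becomes uncovered at rate $1-\gamma$. An uncovered one becomes covered at rate at most $2\gamma$, and becomes home at rate at most $(1+\gamma)/n$. So each process
$$V_a(s)=\frac{1+\gamma}n\int_0^{t-s}e^{-(1-\gamma)u}du+e^{-(1-\gamma)(t-s)}1_{\{\xi_a\text{ home}\}}$$
has nonpositive drift.

A transition increases at most one of these factors and decreases at most one other. Hence $\prod_aV_a$, set to zero on killing, is a supermartingale. For large $t$,
$$nV_a(0)\le(1+\gamma)\min\{t,(1-\gamma)^{-1}\}\le e^{t\gamma/4}.$$
By (13), $E\alpha_\ell\le e^{-3t\ell\gamma/4}$. This proves the first bound. It also proves the second when $\gamma>1/10$, since then $\ell\ge n/20$ or $j\ge n/20$.

Let $\gamma\le1/10$. Stop the process when $\xi_1$ and $\xi_2$ are first both uncovered. Exchanging their sites fixes $\zeta$. From then on, the events in (13) for $\mathrm{id}$ and $(1\,2)$ are therefore equally likely. To bound $E\beta_\ell$, we may take $\rho=\mathrm{id}$ and assume that at least one of the two particles is covered at all times.

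Let $O_a(s)$ be the time that $\xi_a$ has spent covered, so that $O_1(t)+O_2(t)\ge t$ on this event. For $a=1,2$, replace $V_a$ by
$$e^{\frac34O_a(s)-(2/t+10\gamma)s}\Big[\frac tn\big(1+5\cdot1_{\{\xi_a\text{ covered}\}}\big)+1_{\{\xi_a\text{ home}\}}\Big].$$
In a covered state the drift is nonpositive because $\frac34\cdot6\le5(1-\gamma)$ and $\frac34\le1-\gamma$. In an uncovered state the bracket grows at relative rate at most $2/t+10\gamma$. The product is again a supermartingale, and (13) gives
$$E\beta_\ell\le Ct^2\exp\big(-\tfrac34t+20t\gamma-\tfrac34t\ell\gamma\big).$$
If $\ell\ge80$, then $20t\gamma\le t\ell\gamma/4$. Otherwise $e^{20t\gamma}\le C2^j$. In both cases the second bound follows. ∎

### C. Proof of Lemma 4

Put $\theta_a=(r_{a+1}-r_a)/(n+1)$ and $\epsilon=t^{-3/4}$. Let $\epsilon_s=\epsilon$ for $s\le t/4$, and $\epsilon_s=1$ afterwards.

Run two copies with the same schedule. At a ring at time $s$, let $p$ and $p'$ be their update laws (1). The first copy uses $p$. The second uses $\epsilon_sp+(1-\epsilon_s)p'$, maximally coupled to the first.

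Let $s^*$ be the first time that a type count in either copy differs from $n\theta_a$ by more than $n^{0.6}$. After $s^*$ the second copy uses $p'$. We show that the steering barely changes the law of the second copy, and that the two copies end in the same state.

Fix a type $a$. Let
$$e_v=1_{\{\omega'_v=a\}}-1_{\{\omega_v=a\}},\qquad \Delta_a=\sum_ve_v,\qquad D_a=\sum_v|e_v|.$$
Before $s^*$, an updated $e_v$ has mean $(1-\epsilon_s)(\Delta_a-e_v)/n$. By maximality of the coupling, its absolute value has mean $O(n^{-0.4})$.

Ordinary rings therefore give $D_a$ a drift of at most $-D_a+O(n^{0.6})$. They give $\Delta_a^2$ a drift of at most $-2\epsilon\Delta_a^2+2D_a+O(n^{0.6})$. So $V=\Delta_a^2+4D_a$ has drift at most $-\epsilon V+O(n^{0.6})$. An extra ring changes $V$ by $O(n^{0.6})$, and $V(0)=O(n\theta_a)$. Hence
$$E[\Delta_a(s)^2;\,s<s^*]\le Cn\theta_ae^{-\epsilon s}+n^{0.6+o(1)} .$$

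The relative entropy of one steered update with respect to $p'$ is at most its $\chi^2$-divergence. This is at most
$$C\epsilon_s^2\sum_a\frac{\Delta_a^2+1}{n^2\theta_a}.$$
Extra rings contribute $o(1)$ in total. By the chain rule and convexity, the relative entropy of the second path with respect to the unsteered path, given $w$, has expectation at most
$$C(j+1)\int_0^t\epsilon_s^2e^{-\epsilon s}ds+o(1)\le C(j+1)\big(\epsilon+te^{-\epsilon t/4}\big)+o(1)=o(1).$$
By Pinsker's inequality, the two path laws are within $o(1)$ in expected total variation. Lemma 1 then gives $s^*>t$ w.h.p.

On $\{s^*>t\}$, a peer can have different final types in the two copies only if its last ring precedes $t/4$. The expected number of such peers is at most $n^{1/4+o(1)}$. Given $w$, each ring before $s^*$ produces a disagreement with probability at most $n^{-0.4+o(1)}$. The copies therefore agree at time $t$ w.h.p. ∎
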